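# The Gap in Hoffman's Cut Condition for Matrix Circulations and for Monotone Norms of Finite Cotype

Claude

*Autonomous unpublished manuscript*

Suppose that the flow on each arc of an $n$-node network is a vector confined to a ball of one fixed norm. Hoffman's cut condition is necessary for a circulation to exist. It becomes sufficient when the radii are multiplied by a factor called the gap. For symmetric matrices of order at least $\log^6 n$ with the spectral norm, we show that the worst-case gap is $\Theta(\log n)$, the largest order possible for any norm. For $k$ commodities with the $\ell_q$ norm, where $2<q<\infty$ is fixed, it is $\Theta(\min\{k^{1/q},(\log n)^{1-1/q}\})$. For every monotone norm of finite cotype, with no limit on the number of commodities, we determine the exponent of $\log n$ in the gap.

## I. INTRODUCTION

Hoffman's theorem [9] decides, by inspection of cuts, whether a network has a circulation between given lower and upper bounds. Hassin [8] found existence conditions for richer models. In his two-commodity theorem, sets of nodes give way to vectors of node multiplicities. It is natural to ask how much is lost if only Hoffman's sets are examined.

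We study this question when the admissible flows on each arc form a ball, with arbitrary centre and radius, of one fixed norm. The loss is measured by the *gap*, the factor by which the radii must be enlarged, in the worst case, before the cut condition guarantees a circulation. Three models are treated.

(1) *Matrix circulations.* The flows are symmetric matrices and the norm is the spectral norm, so the bounds are inequalities in the semidefinite order. For commuting data, Hoffman's theorem holds exactly. In general the gap is $\Theta(\log n)$ once the order of the matrices is at least $\log^6 n$ (Theorem 1).

(2) *Circulations with $\ell_q$ bounds.* For $k$ commodities and fixed $2<q<\infty$, the gap is $\Theta(\min\{k^{1/q},(\log n)^{1-1/q}\})$ (Theorem 2). Thus the exponent of $\log n$ tends to one as $q\to\infty$, although the cut condition is exact for $q=\infty$.

(3) *Circulations with monotone bounds.* The number of commodities is unlimited, and the norm is any monotone norm of finite cotype. The gap is $(\log n)^{\max\{1/p,\,1-1/q\}+o(1)}$, where $p$ and $q$ are the lower and upper indices of the norm (Theorem 3).

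For the $\ell_1$ norm with unlimited commodities, which is ordinary undirected multicommodity flow, the gap is $\Theta(\log n)$ [1, 13, 15, 19]. Räcke's tree decompositions [19] give $O(\log n)$ for every norm. The closest lower bounds come from the Sobolev inequalities used to study transportation cost spaces. Those of Kislyakov [11] and Naor and Schechtman [16] amount to a gap of order at least $\sqrt{\log n}$ for the Euclidean norm. Those of Gartland, Ostrovskii, Rabani and Young [5, 6] give order $\log n$ for $\ell_1$ on grids and diamond graphs. For models (1) and (2), I know of no earlier lower bound beyond the $\sqrt{\log n}$ inherited from Euclidean subspaces. A different noncommutative flow model is studied in [22].

The main new ingredient is a family of instances on the discrete cube. Their supplies are polynomials of low degree, arranged so that no sparse cut sees much of the supply. Fourier analysis on the cube was applied to transportation cost by Khot and Naor [10]. Our upper bounds combine interpolation with the heat-kernel and entropy method of Gurel-Gurevich, Nachmias and Sachdeva [7].

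Section II fixes notation, and Sec. III contains two lemmas. The three models are treated in Secs. IV, V and VI.

## II. NOTATION AND TERMINOLOGY

A *network* $(N,A)$ is a finite directed graph without loops. Let $X$ be a nonzero finite-dimensional real normed space, with dual $X^*$ and dual norm $\|\cdot\|_*$. Each arc $a$ has a *centre* $z_a\in X$ and a *radius* $c_a\ge0$. A *circulation* assigns vectors $x_a\in X$ to the arcs so that inflow equals outflow at every node. It is *$\lambda$-feasible* if
$$\|x_a-z_a\|\le\lambda c_a\qquad a\in A.$$

The *supply* $b_i$ is the sum of the centres of the arcs entering $i$, minus the sum for the arcs leaving $i$. Then $x$ is a circulation exactly when $x-z$ has net outflow $b_i$ at each node $i$. Write $b(S)=\sum_{i\in S}b_i$, and let $c(\delta S)$ be the total radius of the arcs with exactly one end in $S$. The *cut condition* is
$$\|b(S)\|\le c(\delta S)\qquad S\subseteq N. \tag{1}$$

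This condition is necessary for 1-feasibility. For $X=\mathbb R$ it is Hoffman's condition for the bounds $z_a\pm c_a$, and it is sufficient. Any vector $b$ satisfying (1) sums to zero on each component and so arises from some centres. We may therefore describe an instance by $b$ and $c$.

For $n\ge2$, the *gap* $\Gamma_X(n)$ is the least $\lambda$ such that every instance with at most $n$ nodes satisfying (1) has a $\lambda$-feasible circulation. A single arc shows that $\Gamma_X(n)\ge1$.

For a function $f$ on $N$ and an arc $a=(i,j)$, put $\nabla_af=f_i-f_j$. For real $f$, put $V(f)=\sum_ac_a|\nabla_af|$. We use three elementary facts.

First, a $\lambda$-feasible circulation exists if and only if all *potentials* $t:N\to X^*$ satisfy
$$\sum_i\langle b_i,t_i\rangle\le\lambda\sum_ac_a\|\nabla_at\|_*. \tag{2}$$
Indeed, the right side is the support function of the compact convex set of attainable net outflows. The potentials play the part of the multiplicities in [8].

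Second, integrating (1) over the level sets of a real function $f$ gives
$$\Big\|\sum_if_ib_i\Big\|\le V(f). \tag{3}$$

Third, if $U:Z\to X$ and $W:X\to Z$ are linear and $WU$ is the identity, then
$$\Gamma_Z(n)\le\|U\|\,\|W\|\,\Gamma_X(n). \tag{4}$$
To see this, apply $U$ to the supplies and $W$ to the resulting flow.

The exponent conjugate to $r$ is denoted by $r'$.

## III. TWO LEMMAS

The first lemma supplies the upper bounds. We write $[Z_0,Z_1]_\theta$ for complex interpolation [4].

**Lemma 1.** *Every $X$ satisfies $\Gamma_X(n)\le2\ln n$. Suppose further that the norm of $X^*=\mathbb R^k$ is the restriction of the norm of $[Z_0,Z_1]_\theta$, where $Z_0$ and $Z_1$ are norms on $\mathbb C^k$, $Z_1$ is a Hilbert norm, and $0<\theta<1$. Then*
$$\Gamma_X(n)\le(2\ln n)^{1-\theta/2}.$$

**Proof:** Delete the arcs of radius zero and treat the components separately. We may then assume that the network is connected and has at least two nodes. Fix potentials $t$ and numbers $\rho_a>\|\nabla_at\|_*$, and rescale both so that $\sum_ac_a\rho_a=1$. By (2), it suffices to bound $\sum_i\langle b_i,t_i\rangle$ by the stated quantities.

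(a) *An entropy estimate.* The numbers $\pi_i=\frac12\sum_{a\ni i}c_a\rho_a$ form a probability vector. Let $L$ be the self-adjoint operator on $L_2(\pi)$ defined by
$$\langle Lf,f'\rangle_\pi=\mathcal E(f,f')=\sum_a\frac{c_a}{\rho_a}\nabla_af\,\nabla_af'.$$
For $\tau>0$ and $l\in N$, let $\varphi=\varphi_{\tau,l}=e^{-\tau L}(1_l/\pi_l)$. This is a positive function of $\pi$-mean one, and it tends to 1 as $\tau\to\infty$. Let $\nu$ be the measure $d\tau\times\pi$ on the pairs $(\tau,l)$.

The logarithmic mean of two positive numbers is at most their arithmetic mean. The Cauchy–Schwarz inequality therefore gives
$$V(\varphi)^2\le\mathcal E(\varphi,\ln\varphi)\sum_{a=(i,j)}c_a\rho_a\frac{\varphi_i+\varphi_j}2=\mathcal E(\varphi,\ln\varphi)=-\frac d{d\tau}\sum_i\pi_i\varphi_i\ln\varphi_i .$$
Integration yields
$$\int V(\varphi)^2\,d\nu\le\sum_l\pi_l\ln\frac1{\pi_l}\le\ln n. \tag{5}$$

(b) *A linear operator.* For a family $g=(g_a)$ in a normed space $Z$, define
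$$Kg(\tau,l)=\sum_ac_a(\nabla_a\varphi_{\tau,l})\,g_a,\qquad Rg=2V(\varphi)\,Kg .$$
Since $\|Kg\|\le V(\varphi)\max_a\|g_a\|$, (5) shows that $R:\ell_\infty(A;Z)\to L_1(\nu;Z)$ has norm at most $2\ln n$.

For real scalar $g$, choose $u$ such that $\mathcal E(u,f)=\sum_ac_ag_a\nabla_af$ for all $f$. Taking $f=u$ gives $\mathcal E(u,u)\le\sum_ac_a\rho_ag_a^2$. Also $Kg(\tau,l)=(Le^{-\tau L}u)_l$. Expansion in eigenfunctions now gives
$$\int(Kg)^2d\nu=\tfrac12\mathcal E(u,u)\le\tfrac12\sum_ac_a\rho_ag_a^2 .$$
If $Z$ is a Hilbert space, we sum this inequality over real orthonormal coordinates. With (5) and Cauchy–Schwarz, it bounds the norm of $R$ by $(2\ln n)^{1/2}$. By interpolation [4, Theorems 4.1.2 and 5.1.2], the norm of $R$ for $Z=[Z_0,Z_1]_\theta$ is at most $(2\ln n)^{1-\theta/2}$.

(c) *The potentials.* Take $g_a=\nabla_at/\rho_a$. Then $\|g_a\|_*\le1$ and $Kg(\tau,l)=(Le^{-\tau L}t)_l$. If $\bar t$ is the $\pi$-mean of $t$, then
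$$t-\bar t=2\int_0^\infty e^{-\tau L}Le^{-\tau L}t\,d\tau=2\int\varphi\,Kg\,d\nu .$$
Since $b(N)=0$, inequality (3) gives $\sum_i\langle b_i,t_i\rangle\le\int\|Rg\|_*\,d\nu$. Both assertions follow from (b). ∎

The lower bounds use the cube $Q=\{-1,1\}^D$ with the uniform distribution. Given a random point $v\in Q$, let $v^\eta$ be obtained by reversing each coordinate independently with probability $\eta\le\frac12$. We say that $S\subseteq Q$ has *codimension* $m$ if its probability is $2^{-m}$. The number $m$ need not be an integer.

We need two standard consequences of hypercontractivity [17, Sec. 9.5]. A polynomial $F$ of degree at most $d$ satisfies
$$\|F\|_{L_r}\le(r-1)^{d/2}\|F\|_{L_2}\qquad r\ge2, \tag{6}$$
and a set $S$ of probability $\mu$ satisfies
$$\Pr(v\in S,\ v^\eta\in S)\le\mu^{1/(1-\eta)}. \tag{7}$$
If $S$ has codimension $m\ge1$, Hölder's inequality also gives
$$E\big[\,|F|\ \big|\ S\big]\le2\|F\|_{L_r}\qquad r\ge m. \tag{8}$$

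**Lemma 2.** *Let $B:Q\to X$ have mean zero. Let finitely many numbers $w_j\ge0$ and $0<\eta_j\le\frac12$ be given. Suppose that every set $S$ of codimension $m\ge1$ satisfies*
$$\big\|E[B\mid S]\big\|\le\sum_jw_j\min\{1,\eta_jm\}. \tag{9}$$
*Then every $t:Q\to X^*$ satisfies*
$$E\langle B,t\rangle\le\Gamma_X(2^D)\sum_jw_j\,E\|t(v)-t(v^{\eta_j})\|_* .$$

**Proof:** Take $N=Q$ and $b_y=2^{-D}B(y)$. For $y\ne y'$, give the arc $(y,y')$ the radius $\sum_jw_j\Pr(v=y,\ v^{\eta_j}=y')$.

Let $S$ have probability $\mu=2^{-m}\le\frac12$. By (7), the probability that exactly one of $v$ and $v^\eta$ lies in $S$ is at least
$$2\mu(1-2^{-\eta m})\ge\mu\min\{1,\eta m\}.$$
Since $b(S)=\mu E[B\mid S]$, condition (9) implies (1) for $S$. Larger sets are covered by passing to complements. The conclusion is (2). ∎

## IV. MATRIX CIRCULATIONS

Let $\mathcal S_s$ be the space of real symmetric matrices of order $s$, with the spectral norm. In this model, 1-feasibility means
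$$l_a\preceq x_a\preceq u_a,\qquad l_a=z_a-c_a\mathrm{Id},\quad u_a=z_a+c_a\mathrm{Id}.$$
Condition (1) becomes Hoffman's inequality in the semidefinite order:
$$\sum_{a\text{ leaving }S}u_a\ \succeq\sum_{a\text{ entering }S}l_a\qquad S\subseteq N. \tag{10}$$

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for all $s\ge1$ and $n\ge2$,*
$$\kappa\min\{s^{1/6},\ln n\}\le\Gamma_{\mathcal S_s}(n)\le2\ln n .$$

**Proof:** The upper bound is Lemma 1. For the lower bound, let $h\ge2$ be an integer. Let $X$ be the space of all real matrices of order $h^6$, with the spectral norm. Under the pairing $\langle x,y\rangle=\operatorname{tr}(x^{\mathsf T}y)$, its dual norm is the trace norm. We shall show that $\Gamma_X(2^{4h})$ is at least a constant times $h$.

(a) *Choice of a matrix.* Divide the rows into $h^2$ blocks of size $h^4$, indexed by $I\in\{1,\dots,h\}^2$. Divide the columns in the same way, with index $J$. For an array $M=(M_{IJ})$, let $|M|$ be the largest Euclidean norm of a row or column of $M$. For $G\in X$, let $M\circ G$ be obtained by multiplying block $(I,J)$ of $G$ by $M_{IJ}$.

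We claim that there are an absolute constant $C$ and a matrix $G$ such that
$$\langle G,G\rangle\ge\tfrac12h^6,\qquad\|M\circ G\|\le\frac{C|M|}h\quad\text{for all }M. \tag{11}$$

We use the following bound of Bandeira and van Handel [2, Theorem 3.1]. If a matrix of order $r$ has independent centred Gaussian entries with standard deviations $\sigma_{ij}$, then its expected norm is at most an absolute constant times
$$\max_i\Big(\sum_j\sigma_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\sigma_{ij}^2\Big)^{1/2}+\max_{i,j}\sigma_{ij}\sqrt{\ln r}.$$

Give $G$ independent centred Gaussian entries of variance $h^{-6}$, and fix $M$ with $|M|=1$. For $M\circ G$, the first two terms above are each at most $1/h$. The third is at most $h^{-3}\sqrt{6\ln h}$. Hence $E\|M\circ G\|\le C_0/h$ for an absolute constant $C_0$.

As a function of the underlying standard normal variables, $\|M\circ G\|$ is Lipschitz with constant $h^{-3}$. Gaussian concentration gives
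$$\Pr\big(\|M\circ G\|>(C_0+3)/h\big)\le e^{-9h^4/2}.$$

The arrays form a space of dimension $h^4$, so the unit sphere of $|\cdot|$ has a $\frac12$-net of at most $5^{h^4}$ points. With probability greater than $0.9$, we have $\|M\circ G\|\le(C_0+3)/h$ throughout this net. By linearity, the second part of (11) then holds with $C=2(C_0+3)$.

The variable $\langle G,G\rangle$ has mean $h^6$ and variance 2. By Chebyshev's inequality, the first part of (11) also holds with probability greater than $0.9$. This proves the claim. Taking all $M_{IJ}=1$ shows that $\|G\|\le C$.

(b) *The cut condition.* Let $D=4h$, and write a point of $Q$ as $v=(\alpha,\beta,\gamma,\zeta)$, with four parts of length $h$. For $I=(i,i')$ and $J=(j,j')$, put
$$\chi_I=\alpha_i\beta_{i'},\qquad\psi_J=\gamma_j\zeta_{j'},\qquad B(v)=(\chi_I\psi_J)\circ G .$$
The function $B$ has mean zero.

Let $S$ have codimension $m\ge1$. Then $E[B\mid S]=M\circ G$, where $M_{IJ}=E[\chi_I\psi_J\mid S]$. For a Euclidean unit vector $y$, the polynomial $F=\sum_Jy_J\psi_J$ has degree two and $L_2$ norm one. By (8) and (6), with $r=m+1$,
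$$\sum_JM_{IJ}y_J=E[\chi_IF\mid S]\le2\|F\|_{L_{m+1}}\le2m.$$
The same argument applies to columns, so $|M|\le2m$. By (11), $\|E[B\mid S]\|\le2Cm/h$. Since $m\le4h$, condition (9) holds with the single pair $\eta=1/(4h)$, $w=8C$.

(c) *The potentials.* Take $t=B$. Then $E\langle B,t\rangle=\langle G,G\rangle\ge h^6/2$.

Each $B(v)$ is obtained from $G$ by changing the signs of some rows and columns, so $\|B(v)\|\le C$. Reversing one coordinate of $v$ changes the signs of $h^5$ rows or of $h^5$ columns. The resulting difference has rank at most $h^5$ and spectral norm at most $2C$. Its trace norm is therefore at most $2Ch^5$.

The expected number of coordinates reversed in $v^\eta$ is one. Lemma 2 gives
$$\tfrac12h^6\le\Gamma_X(2^{4h})\cdot8C\cdot2Ch^5,$$
so that $\Gamma_X(2^{4h})\ge h/(32C^2)$.

Finally, let $s\ge2h^6$. Send $x\in X$ to $\begin{pmatrix}0&x\\x^{\mathsf T}&0\end{pmatrix}$, padded with zeros. This is an isometry into $\mathcal S_s$, and extraction of the upper right block is a left inverse of norm one. By (4), the same lower bound holds for $\mathcal S_s$. Choose the largest $h\ge2$ with $2h^6\le s$ and $2^{4h}\le n$. If there is none, use $\Gamma\ge1$. ∎

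**Example.** Suppose that (10) holds and the centres commute. They can then be diagonalized together. Hoffman's theorem, applied to each diagonal entry, gives a 1-feasible circulation. Thus the whole logarithmic loss in Theorem 1 is caused by noncommutativity.

## V. CIRCULATIONS WITH $\ell_q$ BOUNDS

In this model there are $k$ commodities, and the norm is that of $\ell_q^k$.

**Theorem 2.** *For each $2<q<\infty$ there is $\kappa_q>0$ such that, for all $k\ge1$ and $n\ge2$,*
$$\kappa_q\min\{k^{1/q},(\ln n)^{1-1/q}\}\le\Gamma_{\ell_q^k}(n)\le\min\{k^{1/q},(2\ln n)^{1-1/q}\}.$$

**Proof:** Put $p=q'$, so that $1<p<2$.

(a) *Upper bound.* Condition (1) implies Hoffman's condition for each commodity. Routing the commodities separately gives the bound $k^{1/q}$. The other bound follows from Lemma 1, because $\ell_p^k=[\ell_1^k,\ell_2^k]_\theta$ when $1-\theta/2=1/p$.

(b) *Choice of the supplies.* From here on, the constants $C_1,C_2,\dots$ depend only on $q$. Put $\gamma=(q-2)/(2q)$, and fix an even integer $d\ge2q/\gamma$. Let $D=2^J$ be sufficiently large in terms of $q$, and let $k=\lceil D^{q-1}\rceil$.

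For each $e=1,\dots,k$, draw $d$ indices from $\{1,\dots,D\}$, all draws being independent and uniform. Let $\chi_e(v)$ be the product of the corresponding coordinates of $v$. Write $\bar v$ for the average of the coordinates of $v$. We claim that both of the following hold with positive probability:

(i) For $1\le j\le3D^{1-\gamma}$, every product of $j$ functions $\chi_e$ with distinct indices $e$ has mean zero.

(ii) For every $v\in Q$, we have $\sum_e\chi_e(v)\le k\bar v^{\,d}+2\sqrt{kD}$.

The argument for (i) is standard; compare [21]. A given product has nonzero mean only if its $jd$ draws can be divided into equal pairs. This has probability at most $(jd-1)!!\,D^{-jd/2}\le(jd/D)^{jd/2}$. Since $\gamma d/2\ge q$, property (i) fails with probability at most
$$\sum_{j\ge1}\big(k(3dD^{-\gamma})^{d/2}\big)^j=O(1/D).$$

For fixed $v$, the values $\chi_e(v)$ are independent signs with mean $\bar v^{\,d}$. By Hoeffding's inequality, (ii) fails with probability at most $2^De^{-2D}$. This proves the claim.

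Fix functions satisfying (i) and (ii), and put $B=(\chi_1,\dots,\chi_k)$. By (i), $B$ has mean zero.

(c) *The cut condition.* Let $S$ have codimension $m$, where $1\le m\le D$, and put $y=E[B\mid S]$. We show that
$$\|y\|_2^2\le C_1\big(m+k(m/D)^q\big). \tag{12}$$

*Case 1: $m\le D^{1-\gamma}$.* Choose an even integer $r$ with $m\le r\le3m$, and let $F=\sum_ey_e\chi_e$. By (i), the $r$th moment of $F$ is the same as it would be for independent signs. Hence $\|F\|_{L_r}\le\sqrt r\,\|y\|_2$. By (8),
$$\|y\|_2^2=E[F\mid S]\le2\sqrt r\,\|y\|_2 ,$$
and so $\|y\|_2^2\le12m$.

*Case 2: $m>D^{1-\gamma}$.* Let $u$ and $v$ be independent uniform points of $S$, and let $uv$ be their coordinatewise product. By (ii),
$$\|y\|_2^2=E\sum_e\chi_e(uv)\le k\,E\big(\overline{uv}\big)^d+2\sqrt{kD}.$$
For fixed $u$, the function $\overline{uv}$ is linear in $v$ and has $L_2$ norm $D^{-1/2}$ on $Q$. Apply (8) to its $d$th power with $r=m$, and then apply (6) to the function itself with $r=md$. This gives
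$$E\big(\overline{uv}\big)^d\le2(md/D)^{d/2}\le2d^{d/2}(m/D)^q .$$
Moreover,
$$\sqrt{kD}\le kD^{-(q-2)/2}=kD^{-\gamma q}\le k(m/D)^q.$$
This proves (12).

Every coordinate of $y$ lies in $[-1,1]$, so $\|y\|_q^q\le\|y\|_2^2$. Since $k^{1/q}\le2D^{1/p}$, it follows that
$$\|y\|_q\le C_2\max\{m^{1/q},\,D^{1/p}m/D\}. \tag{13}$$

For $j=1,\dots,J$, take $\eta_j=2^{-j}$. Take
$$w_j=2C_2\,2^{j/q}\quad(j<J),\qquad w_J=2C_2D^{1/p}.$$
Note that $w_J\ge2C_2\,2^{J/q}$. Some $j\in\{1,\dots,J\}$ satisfies $m\le2^j\le2m$, and its term in (9) is at least $C_2m^{1/q}$. The term $j=J$ equals $2C_2D^{1/p}m/D$. Thus (13) implies (9).

(d) *The potentials.* Take $t=B$, so that $E\langle B,t\rangle=k$. In passing from $v$ to $v^\eta$, each $\chi_e$ changes sign with probability at most $d\eta$. By Jensen's inequality,
$$E\|t(v)-t(v^\eta)\|_p\le2(kd\eta)^{1/p}.$$
Since $1/q<1/p$, we obtain
$$\sum_jw_jE\|t(v)-t(v^{\eta_j})\|_p\le4C_2(kd)^{1/p}\Big(1+\sum_{j\ge1}2^{j(1/q-1/p)}\Big)\le C_3k^{1/p}.$$
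Lemma 2 now gives
$$\Gamma_{\ell_q^k}(2^D)\ge k^{1/q}/C_3\ge D^{1-1/q}/C_3 .$$

For arbitrary $n$ and $k$, let $D$ be the largest power of two not exceeding $\min\{\log_2n,\,k^{1/(q-1)}\}$. By (4), unused commodities do not decrease the gap. If $D$ is too small for (b), use $\Gamma\ge1$. ∎

**Example.** Suppose that a single commodity has uncertain supplies $\langle b_i,\sigma\rangle$, where $\sigma$ ranges over the unit ball of $\ell_{4/3}^k$. Arc $a$ may carry up to $c_a$ in either direction. By Hoffman's theorem, every scenario is feasible exactly when (1) holds in $\ell_4^k$. A routing rule that is linear in $\sigma$ is an $\ell_4^k$-valued flow. In the worst case, insisting on such a rule therefore multiplies the required capacities by $\Theta(\min\{k^{1/4},(\log n)^{3/4}\})$.

## VI. CIRCULATIONS WITH MONOTONE BOUNDS

Let $X$ now be the space of finitely supported real sequences, with a *monotone* norm. This means that $\|x\|\le\|y\|$ whenever $|x|\le|y|$ coordinatewise. Define $\Gamma_X(n)$ as the supremum of the gaps of the finite coordinate sections of $X$.

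The norm has an *upper $r$-estimate* if, for some constant $C$, all finite families of disjointly supported vectors satisfy
$$\Big\|\sum_ex_e\Big\|\le C\Big(\sum_e\|x_e\|^r\Big)^{1/r}.$$
It has a *lower $r$-estimate* if the reverse inequality holds with some positive constant. The *lower index* $p$ is the supremum of the exponents of upper estimates. The *upper index* $q$ is the infimum of the exponents of lower estimates. Always $1\le p\le q\le\infty$, and $q<\infty$ is equivalent to finite cotype [14, Sec. 1.f].

**Theorem 3.** *Let $X$ have a monotone norm with indices $p$ and $q$, where $q<\infty$. Then*
$$\lim_{n\to\infty}\frac{\ln\Gamma_X(n)}{\ln\ln n}=\max\Big\{\frac1p,\ 1-\frac1q\Big\}.$$
*In particular, the limit is at least $\frac12$, with equality exactly when $p=q=2$.*

The proof uses two results on Banach lattices.

(K) *Krivine's theorem* [12, 20]. If a monotone norm has upper index $q\in[1,\infty]$, then for every $k$ there are disjointly supported vectors $x_1,\dots,x_k$ such that
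$$\|\xi\|_q\le\Big\|\sum_e\xi_ex_e\Big\|\le2\|\xi\|_q\qquad\xi\in\mathbb R^k.$$

(P) *Pisier's theorem* [18], combined with [14, 1.d.4, 1.d.8 and 1.f.7]. Suppose that $1<r<2$, $r<p$ and $r'>q$. Then the dual of each finite section of $X$ is equivalent to a norm of the form in Lemma 1, with $\theta=2/r'$. The constant of equivalence does not depend on the section.

**Proof:** Let $\omega=\max\{1/p,1-1/q\}$.

(a) *Upper bound.* If $\omega=1$, use the first assertion of Lemma 1. Otherwise, take any $r$ with $1<r<1/\omega$. Since $\omega\ge\frac12$, the hypotheses of (P) hold. Lemma 1 and (4) give $\Gamma_X(n)=O((\ln n)^{1/r})$. Now let $r$ tend to $1/\omega$.

(b) *The lower bound $1-1/q$.* If $q\le2$, this bound will follow from (c), so assume $q>2$. Put $k=\lceil(\ln n)^{q-1}\rceil$, and take $x_1,\dots,x_k$ from (K). By monotonicity, there are functionals $y_e$, supported within the support of $x_e$, with $\|y_e\|_*\le1$ and $\langle x_e,y_e\rangle=1$.

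Define $U\xi=\sum_e\xi_ex_e$ and $Wx=(\langle x,y_e\rangle)_e$. Then $WU$ is the identity of $\ell_q^k$, and $\|U\|\le2$. For every $\varepsilon>0$, the lower $(q+\varepsilon)$-estimate gives
$$\|Wx\|_q\le k^\varepsilon\|Wx\|_{q+\varepsilon}\le C_\varepsilon k^\varepsilon\|x\|.$$
By (4) and Theorem 2, $\Gamma_X(n)\ge(\ln n)^{1-1/q-o(1)}$.

(c) *The lower bound $1/p$.* The dual norm is monotone and has upper index $p'$ [14, 1.f.5]. Apply (K) to it. For every $k$, we obtain disjointly supported functionals $y_1,\dots,y_k$ such that
$$\|\xi\|_{p'}\le\Big\|\sum_e\xi_ey_e\Big\|_*\le2\|\xi\|_{p'}. \tag{14}$$
Choose $x_e$, supported within the support of $y_e$, with $\|x_e\|\le1$ and $\langle x_e,y_e\rangle=1$.

Suppose first that $p=1$. The maps $U$ and $W$, defined as in (b), show that $\Gamma_X(n)\ge\frac12\Gamma_{\ell_1^k}(n)$ for every $k$. The expander instances of Leighton and Rao [13] give $\sup_k\Gamma_{\ell_1^k}(n)=\Omega(\ln n)$, as required.

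Suppose now that $p>1$, and fix $1<r<p$. We place supplies at all scales of a diamond graph, in the manner of [3, 5]. The graph $H_0$ is a single edge, whose ends are called the poles. The graph $H_j$ arises from $H_{j-1}$ by replacing each edge with two parallel paths of length two. The poles of $H_j$ are at distance $2^j$ and are joined by $2^j$ edge-disjoint paths.

For $J\ge1$, take $H_J$ with arbitrary orientations and unit radii. It has $4^J$ arcs and at most $4^J$ nodes. For $1\le l\le J$, each edge $e$ of $H_{J-l}$ has developed into a copy of $H_l$. This copy has two sides, each with a middle node. Let $\beta^e$ equal $2^l$ at one middle node, $-2^l$ at the other, and zero elsewhere.

Consider a set $S$ with $c(\delta S)=T$. If $\beta^e(S)\ne0$, then $S$ separates the two middle nodes, and the cut contains at least $2^l$ arcs of that copy. Copies at the same level have no common arcs. Hence at most $T/2^l$ copies at level $l$ contribute, and none do if $2^l>T$. Therefore
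$$\sum_e|\beta^e(S)|^r\le\sum_{l:\,2^l\le T}T\,2^{l(r-1)}=O(T^r).$$
By the upper $r$-estimate, the supplies $b=C^{-1}\sum_e\beta^ex_e$ satisfy (1), for a constant $C$ independent of $J$.

On the copy belonging to $e$, let $f^e$ be the distance to the nearer pole of that copy, taken with the sign of $\beta^e$ on each side. Put $f^e=0$ outside the copy. Then $|\nabla_af^e|\le1$ and $\sum_i\beta^e_if^e_i=4^l$.

Take $t=\sum_ef^ey_e$. There are $4^{J-l}$ copies at level $l$, so
$$\sum_i\langle b_i,t_i\rangle=J4^J/C.$$
Each arc lies in exactly $J$ copies, so (14) gives $\|\nabla_at\|_*\le2J^{1/p'}$. By (2),
$$\Gamma_X(4^J)\ge J^{1/p}/(2C).$$
Taking $J=\lfloor\log_4n\rfloor$ completes the proof. ∎

**Example.** Divide the commodities into infinitely many infinite groups. Measure each group by its $\ell_\alpha$ norm, and combine the results by the $\ell_\beta$ norm, where $1\le\alpha,\beta<\infty$. The indices are $\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}$. The exponent of $\log n$ in the gap is therefore
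$$\tfrac12+\max\big\{|\tfrac1\alpha-\tfrac12|,\ |\tfrac1\beta-\tfrac12|\big\}.$$

The hypothesis $q<\infty$ cannot be omitted from Theorem 3. For the maximum norm the formula would give the exponent one, whereas Hoffman's theorem gives $\Gamma_X(n)=1$.
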